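# SECOND EPI-DERIVATIVES OF BOLZA FUNCTIONALS AT SINGULAR MINIMIZERS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We study second-order epi-differentiability for the Bolza functional of a $C^2$, quadratically coercive Lagrangian with positive definite velocity Hessian, at a minimizer whose derivative may be unbounded. The lower and upper second epi-derivatives lie between the Krein and Friedrichs extensions of the Jacobi form. We determine exactly which pairs of them occur when there is one interior singular point, the Hessian along the minimizer extends smoothly and keeps its velocity block positive definite, and the second variation is positive definite on variations vanishing at that point. In particular, even for a $C^\infty$ Lagrangian, the second epi-derivative may fail to exist, and the second variation at a global minimizer may take negative values.

## 1. INTRODUCTION

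Rockafellar's second epi-derivative [16] was computed for nonconvex Bolza functionals by Loewen and Zheng [13]. Without control constraints, their Theorem 7 says that the second epi-derivative of

$$\mathcal J(x)=\int_0^T L(t,x(t),\dot x(t))\,dt,$$

in the $L^2$ topology on $\dot x$, is the classical second variation. Their Theorem 8 deduces that the second variation is nonnegative at a minimizer. They point out that integrals depending on the control alone need no upper bound on the Hessian, and suggest that the same goes for Bolza functionals. Their theorems on Bolza functionals, however, assume that the Hessian of $L$ is globally bounded.

In this paper we ask what the second epi-derivative at a minimizer becomes when the bound is dropped altogether, and only the hypotheses of Tonelli's theory remain. A minimizer can then have unbounded derivative near a closed null set $S$, and its Euler equation can fail in integrated form (Ball and Mizel [4]). The second variation still defines a quadratic form on variations that vanish near $S$, which we call the Jacobi form.

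Our answer has two parts. First, for any singular set, the lower and upper second epi-derivatives are extensions of the Jacobi form, not necessarily quadratic. They are determined by their values on a space of solutions of a linear differential equation. If the extension is unique, then $\mathcal J$ is twice epi-differentiable. This covers singularities of the kind found in [4].

Second, suppose that $S=\{t_0\}$ is an interior point and that the Hessian of $L$ is bounded along the minimizer. Then the two epi-derivatives have the form

$$\text{second variation}+\kappa_\pm(y(t_0)).$$

We show that the functions $\kappa_\pm$ are arbitrary, apart from the evident restrictions, for every smooth prescribed Hessian satisfying the positivity conditions of Theorem 7. Thus a smooth problem can behave at one instant as if it had a nonsmooth cost or a state constraint there.

Section 2 fixes the setting. Sections 3 and 4 prove the two parts, and related work is discussed at the end of Section 4. Section 5 draws the consequences for necessary conditions.

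## 2. BACKGROUND MATERIAL

The Lagrangian $L(t,x,u)$ is defined on $[0,T]\times\mathbb R^n\times\mathbb R^n$. We assume throughout that

- (H1) $L$ is of class $C^2$;
- (H2) $L_{uu}$ is positive definite everywhere;
- (H3) $L(t,x,u)\ge c|u|^2-C$ for some $c>0$ and $C\ge0$.

The letters $c$ and $C$ denote constants that may change from line to line.

We minimize $\mathcal J$ with $x(0)$ prescribed and $x(T)$ either free or prescribed. Accordingly, $X$ is the space of $y\in H^1([0,T];\mathbb R^n)$ with $y(0)=0$, or with $y(0)=y(T)=0$. Its inner product is $\langle y,z\rangle=\int \dot y^T\dot z\,dt$, with norm $\|\cdot\|$. Weak convergence in $X$ implies uniform convergence.

Fix a global minimizer $\bar x$ and put $\bar u=\dot{\bar x}$. The *singular set* $S$ consists of the times that have no neighborhood on which $\bar u$ is essentially bounded. The following result is due to Tonelli for $n=1$ and to Clarke and Vinter [6] in general.

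**Theorem 1.** *Under (H1)–(H3) a minimizer exists. Its singular set is closed and has measure zero, and the minimizer is $C^2$ off this set.*

The second difference quotients at $\bar x$, relative to the subgradient $0$, are

$$\mathcal J_h(y)=\frac{\mathcal J(\bar x+hy)-\mathcal J(\bar x)}{h^2/2}\in[0,+\infty].$$

The lower and upper second epi-derivatives are

$$\mathcal J''_-(y)=\lim_{\epsilon\downarrow0}\liminf_{h\downarrow0}\inf_{\|y'-y\|<\epsilon}\mathcal J_h(y'),\qquad 
\mathcal J''_+(y)=\lim_{\epsilon\downarrow0}\limsup_{h\downarrow0}\inf_{\|y'-y\|<\epsilon}\mathcal J_h(y').$$

Both are lower semicontinuous, positively homogeneous of degree two, and zero at the origin. We have $\mathcal J''_+(y)\le r$ exactly when every sequence $h_i\downarrow0$ admits $y_i\to y$ with $\limsup\mathcal J_{h_i}(y_i)\le r$. For $\mathcal J''_-$, replace "every" by "some".

We call $\mathcal J$ *twice epi-differentiable* at $\bar x$ if these two functions agree, and then write $\mathcal J''$ for both. (We do not separately require a first epi-derivative.) The convergence holds *in Mosco's sense* if, in addition, $\liminf\mathcal J_{h_i}(y_i)\ge\mathcal J''(y)$ whenever $h_i\downarrow0$ and $y_i\to y$ weakly.

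Derivatives of $L$ written without arguments are evaluated at $(t,\bar x(t),\bar u(t))$. Put

$$L_2(t,y,v)=v^TL_{uu}v+2v^TL_{ux}y+y^TL_{xx}y,\qquad Q(y)=\int_0^TL_2(t,y,\dot y)\,dt$$

whenever the integral exists, and let $Q(y,z)$ be the associated symmetric bilinear expression. Define

$$D=\{\varphi\in X:\varphi=0\text{ near }S\},\qquad X_S=\{y\in X:y=0\text{ on }S\}.$$

Then $X_S$ is the closure of $D$: replace each coordinate $y_j$ by $(|y_j|-\epsilon)^+\operatorname{sgn}y_j$ and let $\epsilon\downarrow0$. For each $\varphi\in D$, the functional $Q(\cdot,\varphi)$ is defined and continuous on all of $X$. Moreover,

$$\int_0^T(L_x\varphi+L_u\dot\varphi)\,dt=0\quad\text{and}\quad Q(\varphi)\ge0\qquad\forall\varphi\in D. \tag{1}$$

For Lipschitz $\varphi$ this follows by differentiating $\mathcal J(\bar x+h\varphi)$ at $h=0$, and the general case follows by approximation. The restriction of $Q$ to $D$ is the *Jacobi form*.

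By an *extension* of the Jacobi form we mean a lower semicontinuous function $F:X\to[0,+\infty]$ such that $F(0)=0$ and

$$F(y+\varphi)=F(y)+2Q(y,\varphi)+Q(\varphi)\qquad\forall y\in X,\ \varphi\in D. \tag{2}$$

Two quadratic forms from the theory of positive symmetric operators [2, 3, 11] will play a special role. The *Krein form* is

$$Q_K(y)=\sup_{\varphi\in D}\{2Q(y,\varphi)-Q(\varphi)\}.$$

A translation of $\varphi$ in the supremum shows that $Q_K$ is an extension.

Next, let $Y$ be the completion of $D$ for the inner product $Q_1=Q+\langle\cdot,\cdot\rangle$. The natural map $Y\to X$ is injective. Indeed, if $\varphi_k\in D$ converges in $Y$ and tends to zero in $X$, then $Q_1(\varphi_k,\varphi)\to0$ for all $\varphi\in D$, so its limit in $Y$ is zero. The *Friedrichs form* $Q_F$ is the continuous extension of $Q$ to $Y$, with $Q_F=+\infty$ on $X\setminus Y$.

Finally, put

$$\mathcal N=\{\psi\in X:Q_1(\psi,\varphi)=0\ \ \forall\varphi\in D\}.$$

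Clearly $Y\cap\mathcal N=\{0\}$. Off $S$, the elements of $\mathcal N$ solve the linear system

$$\frac d{dt}\big[(L_{uu}+I)\dot\psi+L_{ux}\psi\big]=L_{ux}^T\dot\psi+L_{xx}\psi,$$

so $\mathcal N$ is finite-dimensional if $S$ is finite.

## 3. EPI-DERIVATIVES AS EXTENSIONS OF THE JACOBI FORM

The main result of this section needs no information about $S$ or about the behavior of $L$ near it.

**Theorem 2.** *Assume (H1)–(H3), and let $\bar x$ be a minimizer. Then $\mathcal J''_-$ and $\mathcal J''_+$ are extensions of the Jacobi form, and*

$$Q_K\le\mathcal J''_-\le\mathcal J''_+\le Q_F .$$

*Both equal $+\infty$ outside $Y\oplus\mathcal N$, and*

$$\mathcal J''_\pm(y+\psi)=Q_F(y)-2\langle y,\psi\rangle+\mathcal J''_\pm(\psi)\qquad\forall y\in Y,\ \psi\in\mathcal N. \tag{3}$$

*Hence $\mathcal J$ is twice epi-differentiable at $\bar x$ if and only if $\mathcal J''_-=\mathcal J''_+$ on $\mathcal N$. If $Q_K(\psi)=+\infty$ for every nonzero $\psi\in\mathcal N$, in particular if $\mathcal N=\{0\}$, then $\mathcal J''=Q_K=Q_F$ and the convergence holds in Mosco's sense.*

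We use two lemmas. The first adapts a standard decomposition of quadratic forms (see [2]) to nonquadratic extensions.

**Lemma 3.** *Every extension $F$ satisfies $Q_K\le F\le Q_F$ and $\operatorname{dom}F\subseteq Y\oplus\mathcal N$, and obeys (3) with $F$ in place of $\mathcal J''_\pm$.*

*Proof.* The left side of (2) is nonnegative. Replacing $\varphi$ by $-\varphi$ gives $F\ge Q_K$. If $F(z)<\infty$, replacing $\varphi$ by its real multiples gives

$$Q(z,\varphi)^2\le F(z)\,Q(\varphi)\qquad\forall\varphi\in D. \tag{4}$$

So $Q_1(z,\cdot)$ is continuous on $D$ for the norm of $Y$, and is represented by some $y\in Y$. Then $z-y\in\mathcal N$.

Now let $y\in Y$ and $\psi\in\mathcal N$, and choose $\varphi_k\in D$ converging to $y$ in $Y$. Recall that $Q(\psi,\varphi_k)=-\langle\psi,\varphi_k\rangle$. Lower semicontinuity and (2) give

$$F(\psi+y)\le\liminf F(\psi+\varphi_k)=F(\psi)-2\langle y,\psi\rangle+Q_F(y),$$

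$$F(\psi)\le\liminf F(\psi+y-\varphi_k)=F(\psi+y)+2\langle y,\psi\rangle-Q_F(y).$$

This proves (3). Taking $\psi=0$ shows that $F=Q_F$ on $Y$, whence $F\le Q_F$. $\square$

Since $L$ has no upper growth bound, adding $\varphi$ to a sequence of variations may change their cost uncontrollably. We therefore replace the sequence on the support of $\varphi$.

**Lemma 4.** *Let $B$ be a finite union of disjoint closed intervals that does not meet $S$. Suppose that $h_i\downarrow0$, that $y_i\to y$ weakly in $X$, that $\varphi\in X$ vanishes off $B$, and that $z=y+\varphi$ is Lipschitz on $B$. Then there are $z_i\in X$ with*

$$\mathcal J_{h_i}(z_i)\le\mathcal J_{h_i}(y_i)+2Q(y,\varphi)+Q(\varphi)+o(1). \tag{5}$$

*If $y_i\to y$ strongly, then $z_i\to z$ strongly.*

*Proof.* Put $z_i=y_i$ off $B$. On each component of $B$, let $z_i$ be $z$ plus the affine function that agrees with $y_i-y$ at the two ends. These affine functions tend to zero together with their slopes. So $z_i\in X$, $z_i-y_i\in D$, and the last assertion holds. Define

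$$\Delta_h(y)=\frac2{h^2}\int_B\big[L(t,\bar x+hy,\bar u+h\dot y)-L(t,\bar x,\bar u)-h(L_xy+L_u\dot y)\big]dt .$$

Indices with $\mathcal J_{h_i}(y_i)=\infty$ can be ignored. For the others, the first equation in (1) gives

$$\mathcal J_{h_i}(z_i)=\mathcal J_{h_i}(y_i)+\Delta_{h_i}(z_i)-\Delta_{h_i}(y_i).$$

The $z_i$ are uniformly Lipschitz on $B$, so Taylor's formula yields $\Delta_{h_i}(z_i)\to\int_BL_2(t,z,\dot z)\,dt$. It remains to show that

$$\liminf\Delta_{h_i}(y_i)\ge\int_BL_2(t,y,\dot y)\,dt. \tag{6}$$

Let $v$ be bounded and measurable, and put $x_i=\bar x+h_iy_i$. Convexity in $u$ gives

$$L(t,x_i,\bar u+h_i\dot y_i)\ge L(t,x_i,\bar u+h_iv)+h_iL_u(t,x_i,\bar u+h_iv)(\dot y_i-v).$$

On $B$, the arguments of $L$ and $L_u$ on the right stay in a compact set. Expand $L$ to second order and $L_u$ to first order. Since $\dot y_i$ is bounded in $L^1$, we obtain

$$\Delta_{h_i}(y_i)\ge\int_B\big[L_2(t,y_i,v)+2(\dot y_i-v)^T(L_{ux}y_i+L_{uu}v)\big]dt-o(1).$$

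The right side converges to

$$\int_B\big[L_2(t,y,\dot y)-(\dot y-v)^TL_{uu}(\dot y-v)\big]dt .$$

Letting $v\to\dot y$ in $L^2$ proves (6). $\square$

*Proof of Theorem 2.* Let $F$ be either of $\mathcal J''_\pm$, and fix $y\in X$. Each $\varphi\in D$ vanishes off some set $B$ as in Lemma 4. If $y+\varphi$ is Lipschitz on $B$, then (5) gives

$$F(y+\varphi)\le F(y)+2Q(y,\varphi)+Q(\varphi).$$

Such $\varphi$ are dense among the elements of $X$ vanishing off $B$. By lower semicontinuity, the inequality holds for all $\varphi\in D$. Applying it to the pair $(y+\varphi,-\varphi)$ gives the reverse inequality. So $F$ is an extension, and Lemma 3 applies.

If $Q_K$ is infinite on $\mathcal N\setminus\{0\}$, then Lemma 3 applied to $Q_K$ shows that $Q_K=Q_F$. Finally, let $h_i\downarrow0$ and $y_i\to y$ weakly. The left side of (5) is nonnegative, so the same density argument gives $\liminf\mathcal J_{h_i}(y_i)\ge Q_K(y)$. This is the remaining Mosco inequality. $\square$

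We next give a concrete test for epi-differentiability. Suppose $S\neq\emptyset$ and write $d(t)=\operatorname{dist}(t,S)$. On each component of $[0,T]\setminus S$ put

$$\Pi(t)=L_{ux}(t)-\int^tL_{xx}(s)\,ds,$$

with any choice of primitive. Call $t_0\in S$ *pinned* if one of the following holds:

- $t_0$ is an endpoint at which $x$ is prescribed;
- $t_0$ is an end of a component on which $\Pi(\cdot)\xi$ fails to be square integrable near $t_0$ for every $\xi\ne0$.

**Corollary 5.** *In the setting of Theorem 2, suppose that $|L_{uu}|+d\,|L_{ux}|+d^2|L_{xx}|$ is bounded along $\bar x$. Then $\mathcal J''_\pm=Q$ on $X_S$. If also the pinned points are dense in $S$, then $\mathcal J$ is twice epi-differentiable in Mosco's sense, with*

$$\mathcal J''(y)=\int_0^TL_2(t,y,\dot y)\,dt\quad\text{for }y\in X_S,\qquad \mathcal J''(y)=+\infty\quad\text{otherwise}.$$

*Proof.* Hardy's inequality $\int|y|^2d^{-2}\,dt\le4\|y\|^2$ holds on $X_S$. So $Q$ is continuous on $X_S$, we have $Y=X_S$, and the first claim follows from (3).

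For the second claim, it suffices to show that $Q_K(y)<\infty$ forces $\xi:=y(t_0)=0$ at each pinned point. Only the second kind of pinned point needs attention. Let $I$ be a short open interval with end $t_0$ in the relevant component, and let $\varphi\in C^1_c(I;\mathbb R^n)$. By (4), $|Q(y,\varphi)|\le C\|\varphi\|$. By Hardy's inequality on $I$, $|Q(y-\xi,\varphi)|\le C\|\varphi\|$. Hence

$$\Big|\int_I\dot\varphi^T\Pi\xi\,dt\Big|=|Q(\xi,\varphi)|\le C\|\dot\varphi\|_{L^2}.$$

This makes $\Pi\xi$ square integrable on $I$, so $\xi=0$. $\square$

For example, take the Lagrangian of Ball and Mizel,

$$L=(x^3-t^2)^2u^{14}+\epsilon u^2,\qquad x(0)=0 .$$

Consider a minimizer with $S=\{0\}$ and $|\bar u(t)|\le Ct^{-1/3}$, which is the type of singularity found in [4]. Direct differentiation gives $L_{uu}=O(1)$, $L_{ux}=O(t^{-1})$ and $L_{xx}=O(t^{-2})$. So the formula of Loewen and Zheng holds on all of $X$ at such a minimizer.

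A bounded Hessian along the minimizer gives less information.

**Corollary 6.** *In the setting of Theorem 2, suppose that the Hessian of $L$ in $(x,u)$ is bounded along $\bar x$. Then $\mathcal J''_\pm(y)-Q(y)$ depends only on the restriction of $y$ to $S$. If $S=\{t_0\}$ with $0<t_0<T$, then*

$$\mathcal J''_\pm(y)=Q(y)+\kappa_\pm(y(t_0)). \tag{7}$$

*Here the functions $\kappa_\pm:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ are lower semicontinuous and positively homogeneous of degree two, and*

$$\kappa_\pm(0)=0,\qquad -m\le\kappa_-\le\kappa_+,\qquad\text{where } m(\xi)=\inf\{Q(y):y\in X,\ y(t_0)=\xi\}. \tag{8}$$

*Proof.* The form $Q$ is now continuous on $X$. By (2), the lower semicontinuous function $\mathcal J''_\pm-Q$ is invariant under translation by $D$, hence under translation by its closure $X_S$. If $S=\{t_0\}$, define $\kappa_\pm(\xi)=(\mathcal J''_\pm-Q)(\phi\xi)$, where $\phi$ is a smooth scalar function with $\phi(t_0)=1$ and $\phi(0)=\phi(T)=0$. The listed properties follow from those of $\mathcal J''_\pm$. In particular, $\kappa_-\ge-m$ says that $\mathcal J''_-\ge0$. $\square$

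## 4. PRESCRIBING THE EPI-DERIVATIVES

We now prove a converse to Corollary 6. In this section and in the examples of the next, the time interval is $[-1,1]$ and $t_0=0$. Either type of endpoint condition is allowed.

Let $q(t,y,v)$ be a quadratic form in $(y,v)$ whose coefficients are $C^\infty$ on $[-1,1]$. Put $Q(y)=\int_{-1}^1q(t,y,\dot y)\,dt$ and $X_0=\{y\in X:y(0)=0\}$. We also fix the arc

$$\bar x(t)=t|t|^{-\alpha}e_1,\qquad \bar u(t)=(1-\alpha)|t|^{-\alpha}e_1,\qquad\alpha=\tfrac1{50}.$$

**Theorem 7.** *Suppose that $q(t,0,\cdot)$ is positive definite for each $t$, and that $Q$ is positive definite on $X_0$. Let $\kappa_\pm:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous and positively homogeneous of degree two, and let them satisfy (8). Then there is a $C^\infty$ Lagrangian obeying (H1)–(H3) such that*

- *(i) $\bar x$ is the unique global minimizer for its own endpoint data, and $S=\{0\}$;*
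- *(ii) $L_2(t,\cdot,\cdot)=q(t,\cdot,\cdot)$ for all $t\neq0$;*
- *(iii) $\mathcal J''_\pm(y)=Q(y)+\kappa_\pm(y(0))$ for all $y\in X$.*

*If $\kappa_-=\kappa_+$, the convergence holds in Mosco's sense.*

The construction has three ingredients: a function $g$ with epi-derivatives $\kappa_\pm$; an integrand, singular only at $(t,x)=(0,0)$, whose integral imitates $\frac12Q(y)+g(y(0))$; and a total derivative that allows us to remove the singularity.

The form $Q$ is the square of an equivalent Hilbert norm plus a weakly continuous form, so it is coercive on $X_0$. Thus the infimum $m(\xi)$ is attained at some $\psi_\xi$ depending linearly on $\xi$, the function $m$ is a quadratic form, and

$$Q(y)=Q(y-\psi_\xi)+m(\xi),\qquad\xi=y(0). \tag{9}$$

Fix a nonincreasing $C^\infty$ function $\beta$ equal to $1$ on $[0,\frac12]$ and to $0$ on $[1,\infty)$.

**Lemma 8.** *There is a function $g$ on $\mathbb R^n$, smooth off the origin and vanishing for $\xi=0$ and for $|\xi|\ge1$, with the following properties. We write $g_h(\xi)=2g(h\xi)/h^2$.*

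- *(a) $|g|+|\xi||g'|\le C|\xi|^{1.99}$ and $g\ge-C|\xi|^2$. Also $2g+m\ge|\xi|^{9/4}$ for $|\xi|\le\frac12$.*
- *(b) If $h_i\downarrow0$ and $\xi_i\to\xi$, then $\liminf g_{h_i}(\xi_i)\ge\kappa_-(\xi)$ and $\limsup g_{h_i}(\xi)\le\kappa_+(\xi)$.*
- *(c) For one fixed sequence $h_i^+$, the first inequality in (b) holds with $\kappa_+$. For another, $h_i^-$, the second holds with $\kappa_-$.*

*Proof.* On the unit sphere, $k_\pm=\kappa_\pm+m$ is nonnegative and lower semicontinuous. It is therefore the sum of a series $\sum_jk_{\pm,j}$ of nonnegative smooth functions. Choose $r_j\downarrow0$ with $r_j^{0.01}\|k_{\pm,j}\|_{C^1}\le2^{-j}$, and put

$$\gamma_\pm(\xi)=\sum_j\beta(|\xi|/r_j)\,k_{\pm,j}(\xi/|\xi|),\qquad\xi\ne0.$$

The sum is locally finite, and $\gamma_\pm+|\xi||\gamma_\pm'|\le C|\xi|^{-0.01}$. Also $\gamma_\pm(\xi)\le k_\pm(\xi/|\xi|)$, while

$$\liminf\gamma_\pm(h_i\xi_i)\ge k_\pm(\xi/|\xi|)\qquad\text{if }h_i\downarrow0,\ \xi_i\to\xi\neq0 .$$

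Take a smooth $1$-periodic function $\omega_0$ with values in $[0,1]$, equal to $0$ near $0$ and to $1$ near $\frac12$. For $0<|\xi|<2$, define

$$\omega(\xi)=\omega_0\big(\log\log(3/|\xi|)\big),\qquad\gamma=(1-\omega)\gamma_-+\omega\gamma_+,$$

$$2g(\xi)=\beta(|\xi|)\big(|\xi|^2\gamma(\xi)+|\xi|^{9/4}-m(\xi)\big),$$

and set $g=0$ elsewhere. Property (a) is immediate. For $0<|h\xi|\le\frac12$ we have

$$g_h(\xi)=|\xi|^2\gamma(h\xi)+h^{1/4}|\xi|^{9/4}-m(\xi).$$

This gives (b) for $\xi\neq0$, since $k_-\le k_+$. For $\xi=0$, use $g_h\ge-m$ and $g_h(0)=0$.

For (c), take $h_i^-=\exp(-e^i)$ and $h_i^+=\exp(-e^{i+1/2})$. If $\xi_i\to\xi\ne0$, then $\omega(h_i^-\xi_i)=0$ and $\omega(h_i^+\xi_i)=1$ for large $i$. $\square$

Next we construct the singular integrand. Let $\theta$ be an even $C^\infty$ function with $\theta(s)=|s|$ for $|s|\ge\frac14$, and with $\max\{|s|,\frac18\}\le\theta(s)\le\frac14$ otherwise. Put

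$$\tau(t,x)=|x|^3\theta(t/|x|^3)\quad(x\ne0),\qquad\tau(t,0)=|t|.$$

This function is smooth off the origin, and

$$\max\{|t|,|x|^3/8\}\le\tau\le\max\{|t|,|x|^3/4\}. \tag{10}$$

Let $\chi\ge0$ be a $C^\infty$ function with integral $1$ and support in $[-\frac14,\frac14]$. For $(t,x)\ne0$, define

$$V=(1-\alpha)\tau^{-\alpha}e_1,\qquad Z=t\,\tau^{-\alpha}e_1,\qquad G=\frac{g(x)}{|x|^2}\,\chi\Big(\frac t{|x|^2}\Big),$$

with $G(t,0)=0$. These functions are smooth off the origin. They satisfy $|V|\le|\bar u(t)|$, $|Z|\le|\bar x(t)|$ and $-C\le G\le C|t|^{-0.005}$. Furthermore,

$$V=\bar u(t),\ Z=\bar x(t)\ \text{ if }|x|^3\le4|t|;\qquad G=0\ \text{ if }|x|^2\le4|t|. \tag{11}$$

Both conditions in (11) hold near each point $(t,\bar x(t))$ with $t\ne0$. If $Z\ne\bar x(t)$, then $|Z|\le|\bar x(t)|\le4^{-1/3}|x|$. Consequently we always have

$$|x-\bar x(t)|\le5|x-Z(t,x)|. \tag{12}$$

For $\Lambda\ge0$ and $y\in X$, put

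$$\ell(t,x,u)=\tfrac12q(t,x-Z,u-V)+G+\Lambda|x-Z|^4,\qquad
\mathcal R_\Lambda(y)=\int_{-1}^1\ell(t,\bar x+y,\bar u+\dot y)\,dt .$$

The integrand is integrable for every $y\in X$, and $\mathcal R_\Lambda(0)=0$.

**Lemma 9.** *For each $\Lambda\ge0$,*

$$\mathcal R_\Lambda(y)=\tfrac12Q(y)+g(y(0))+O(\|y\|^{7/3})\qquad\text{as }\|y\|\to0. \tag{13}$$

*For some $\Lambda$, we have $\mathcal R_\Lambda(y)>0$ for every nonzero $y\in X$.*

*Proof.* Write $s=\|y\|$, $\xi=y(0)$ and $x=\bar x+y$. Then $|\xi|\le s$ and

$$|x(t)-\xi|\le|t|^{1-\alpha}+s|t|^{1/2}. \tag{14}$$

Let $s\le\frac14$. If either condition in (11) fails at $(t,x(t))$, then $|x(t)|>\frac32|t|^{1/2}$. By (14), $t$ then lies in

$$I_\xi=\{t:|t|<16|\xi|^2\}.$$

For $t\in I_\xi$ and small $s$, (14) gives

$$|x(t)-\xi|\le Cs^{1/2}|\xi|\le\tfrac12|\xi|. \tag{15}$$

It follows that $V(t,x(t))=\bar u(t)$ and $Z(t,x(t))=\bar x(t)$ unless $|t|<|\xi|^3$. Therefore

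$$\|V(\cdot,x)-\bar u\|_{L^2}\le C|\xi|^{3(1-2\alpha)/2}\le Cs^{4/3},\qquad \|Z(\cdot,x)-\bar x\|_{L^\infty}\le Cs^2 .$$

So the first and third terms of $\ell$ contribute $\frac12Q(y)+O(s^{7/3})$.

If $\xi=0$, the second term contributes nothing. Otherwise $\int G(t,\xi)\,dt=g(\xi)$, and both $G(t,\xi)$ and $G(t,x(t))$ vanish off $I_\xi$. Lemma 8(a) gives $|G_x(t,x')|\le C|\xi|^{-1.01}$ for $|x'-\xi|\le\frac12|\xi|$. By (15),

$$\Big|\int G(t,x(t))\,dt-g(\xi)\Big|\le C|\xi|^2\cdot|\xi|^{-1.01}\cdot s^{1/2}|\xi|\le Cs^{2.49}.$$

This proves (13).

Combining (13), (9) and Lemma 8(a), we find that for small $s>0$,

$$\mathcal R_0(y)\ge c\|y-\psi_\xi\|^2+\tfrac12|\xi|^{9/4}-Cs^{7/3}\ge c\,s^{9/4}-Cs^{7/3}>0. \tag{16}$$

Suppose that for each integer $k\ge1$ there is $y_k\ne0$ with $\mathcal R_k(y_k)\le0$. Put

$$x_k=\bar x+y_k,\qquad z_k=x_k-Z(\cdot,x_k),\qquad v_k=\dot x_k-V(\cdot,x_k),$$

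and let $E_k=\{t\in[-1,1]:|x_k(t)|^2>4|t|\}$. Since $q(t,z,v)\ge c|v|^2-C|z|^2$ and $G\ge-C$, we have

$$c\|v_k\|_{L^2}^2+k\|z_k\|_{L^4}^4\le C\|z_k\|_{L^2}^2+C\operatorname{meas}E_k. \tag{17}$$

Thus $z_k\to0$ in $L^4$, and $v_k$ is bounded in $L^2$. Then $y_k$ is bounded in $X$, and (12) shows that $y_k\to0$ uniformly. By (11) and dominated convergence, $\operatorname{meas}E_k\to0$ and $V(\cdot,x_k)\to\bar u$ in $L^2$. Now (17) gives $v_k\to0$ in $L^2$, so $\|y_k\|\to0$. This contradicts (16), because $\mathcal R_k\ge\mathcal R_0$. $\square$

The last ingredient is a potential that decreases rapidly along every bounded velocity, but increases rapidly along $V$. Put

$$\rho(t,x)=\big(t^{198}+|x|^{200}\big)^{1/19800}.$$

Then $|t|\le\rho^{100}$ and $|x|\le\rho^{99}$. Near the origin, (10) gives $c\rho^{297}\le\tau\le\rho^{100}$, and on the support of $G$ we have $|x|\ge c\rho^{99}$. Hence, near the origin,

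$$c\rho^{-2}\le|V|\le C\rho^{-6},\qquad|G|\le C\rho^{-1}. \tag{18}$$

**Lemma 10.** *There is a continuous function $\Phi$ on $[-1,1]\times\mathbb R^n$, smooth off the origin, such that $\Phi(\pm1,\cdot)=0$ and $\Phi_{xx}(t,\bar x(t))=0$ for $t\ne0$. Near the origin it satisfies*

$$|\Phi_t+\rho^{-13}|\le\tfrac12\rho^{-13},\qquad|\Phi_x-\rho^{-12}e_1^T|\le\tfrac12\rho^{-12}. \tag{19}$$

*Proof.* Start with $\Phi^0=x_1\rho^{-12}-t\rho^{-13}$. It is homogeneous of degree $87$ when $t$ has weight $100$ and $x$ has weight $99$, so it extends continuously to the origin. We have

$$|\rho_t|\le\tfrac1{100}\rho^{-99},\qquad|\rho_x|\le\tfrac1{99}\rho^{-98},\qquad|12x_1\rho^{-13}-13t\rho^{-14}|\le25\rho^{86}.$$

So $\Phi^0$ satisfies (19) with $\frac13$ in place of $\frac12$.

Let $M(t)=\beta(|t|)\Phi^0_{xx}(t,\bar x(t))$. By homogeneity, $\Phi^0_{xx}$, $\Phi^0_{xxx}$ and $\Phi^0_{xxt}$ are $O(\rho^{-111})$, $O(\rho^{-210})$ and $O(\rho^{-211})$, respectively. Since $\rho\ge|t|^{1/100}$, we get $|M|\le C|t|^{-2}$ and $|\dot M|\le C|t|^{-3}$. Writing $z=x-\bar x(t)$, define

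$$\Theta(t,x)=\tfrac12\beta(|z|/t^4)\,z^TM(t)z,\qquad\Theta(0,x)=0 .$$

This function vanishes unless $|z|\le t^4$. So it is continuous, it is smooth off the origin, and its first derivatives are bounded. The function $\Phi=\beta(|t|)\Phi^0-\Theta$ has the required properties. $\square$

*Proof of Theorem 7.* Fix $\Lambda$ as in Lemma 9 and write $\mathcal R=\mathcal R_\Lambda$. Let $\eta$ be a convex $C^\infty$ function with $\eta(s)=0$ for $s\le-1$ and $\eta(s)=s$ for $s\ge1$. Then $\eta(s)\ge\max\{s,0\}$. With a constant $b$ still to be chosen, define for $(t,x)\ne0$

$$A(t,x,u)=\Phi_t+\Phi_xu+\ell(t,x,u)+b-\tfrac12q(t,0,u),$$

$$L(t,x,u)=\tfrac12q(t,0,u)+\eta\big(A(t,x,u)\big),$$

and put $L(0,0,u)=\frac12q(0,0,u)$.

The function $A$ is affine in $u$. For bounded $u$, (18) and (19) give

$$A\le-\tfrac12\rho^{-13}+C\rho^{-12}\to-\infty\qquad\text{as }(t,x)\to0 .$$

So $L=\frac12q(t,0,u)$ near each point $(0,0,u)$. Thus $L$ is $C^\infty$ and nonnegative, and it satisfies (H2) and (H3).

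Now consider the triples $(t,x,u)$ with $(t,x)\ne0$ and

$$|x|\le2,\qquad u=\lambda V(t,x)+w,\qquad\tfrac12\le\lambda\le2,\qquad|w|\le1. \tag{20}$$

For these, (18) and (19) give

$$A-b\ge c\rho^{-14}-\tfrac32\rho^{-13}-C\rho^{-12}\to+\infty\qquad\text{as }(t,x)\to0 .$$

By compactness away from the origin, we can choose $b$ so that $A\ge2$ whenever (20) holds. We then have

$$L\ge\Phi_t+\Phi_xu+\ell+b, \tag{21}$$

with equality near every triple satisfying (20).

Integrate (21) along $\bar x+y$ over $\epsilon\le|t|\le1$, and let $\epsilon\downarrow0$. The contribution of $\Phi$ tends to zero, because $\Phi$ is continuous and vanishes for $t=\pm1$. The arc $\bar x$ satisfies (20), so $\mathcal J(\bar x)=2b$ and

$$\mathcal J(\bar x+y)-\mathcal J(\bar x)\ge\mathcal R(y). \tag{22}$$

Equality holds if $\bar x+y$ satisfies (20) almost everywhere. Lemma 9 now proves (i).

Near $(t,\bar x(t),\bar u(t))$ with $t\ne0$, we have

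$$L=\Phi_t+\Phi_xu+\tfrac12q(t,x-\bar x,u-\bar u)+\Lambda|x-\bar x|^4+b .$$

Along $\bar x$, the term $\Phi_t+\Phi_xu$ contributes $\Phi_{xx}(t,\bar x(t))$ to $L_{ux}$, and the time derivative of this matrix to $L_{xx}$. Both vanish, which proves (ii).

For (iii), combine (22) and (13). Uniformly for $y$ in bounded subsets of $X$,

$$\mathcal J_h(y)\ge Q(y)+g_h(y(0))-Ch^{1/3}. \tag{23}$$

Lemma 8(b) gives $\mathcal J''_-(y)\ge Q(y)+\kappa_-(y(0))$. The sequence $h_i^+$ gives the corresponding inequality for $\mathcal J''_+$.

For the reverse inequalities, first let $y\in X$ be Lipschitz, and put $\xi=hy(0)$. Define

$$\delta(t)=V(t,\xi)-\bar u(t),\qquad\bar\delta=\int_0^1\delta\,dt,\qquad 
y_h(t)=y(t)+\frac1h\int_0^t(\delta-\bar\delta)\,ds .$$

The function $\delta$ is even and vanishes for $|t|>|\xi|^3$, and $\|\delta\|_{L^2}\le Ch^{4/3}$. Hence $y_h\in X$, $y_h(0)=y(0)$, and $y_h\to y$. The arc $x_h=\bar x+hy_h$ has velocity

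$$\dot x_h=V(t,\xi)+h\dot y-\bar\delta .$$

Let $h$ be small. Off $I_\xi$, both $V(t,\xi)$ and $V(t,x_h(t))$ equal $\bar u(t)$. On $I_\xi$, (10) and (15) show that $\tau(t,\xi)/\tau(t,x_h(t))$ lies in $[\frac1{16},16]$. Since $16^\alpha<2$, the arc $x_h$ satisfies (20) almost everywhere. So equality holds in (22), and

$$\mathcal J_h(y_h)=Q(y_h)+g_h(y(0))+O(h^{1/3}).$$

Lemma 8(b) and the sequence $h_i^-$ now give $\mathcal J''_\pm(y)\le Q(y)+\kappa_\pm(y(0))$. Every $y\in X$ is a limit of Lipschitz elements of $X$ with the same value at $0$. Lower semicontinuity therefore completes the proof of (iii).

Finally, $Q$ is weakly lower semicontinuous, so (23) gives the Mosco assertion. $\square$

**Comparison to other work.** Do [9] treats convex integral functionals, and Levy [12] treats amenable integrands. Noll [15] and Loewen and Zheng [13] obtain second-order formulas on Sobolev spaces under growth restrictions on the integrand. Theorem 2 uses optimality in place of such restrictions. Its case $S=\emptyset$, where $D=X$, gives the formula of [13]. Terms concentrated on null sets appear in the work of Christof and Meyer [5], where they come from kinks in the integrand. The integrands in Theorem 7 have no kinks.

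The forms $Q_K$ and $Q_F$ and the quadratic version of Lemma 3 are classical: see Krein [11], Ando and Nishio [3], and Alonso and Simon [2]. Morse and Leighton [14] study quadratic functionals with singular coefficients. Agrachev and Beschastnyi [1] study Jacobi equations that become singular where the Legendre condition degenerates. What Theorem 2 adds is that the difference quotients of the nonlinear functional always produce extensions of the Jacobi form, and Theorem 7 shows that these need not be quadratic.

Davie [8] proved that every closed null set is the singular set of a minimizer for some smooth Lagrangian. The idea of calibrating a singular arc by a potential with unbounded gradient comes from Csörnyei, Kirchheim, O'Neil, Preiss and Winter [7]; see also Gratwick [10]. Those constructions prescribe where minimizers are singular. Ours must also control, to second order, the cost of arcs that narrowly miss the singular point. We know of no earlier determination of second epi-derivatives at such minimizers.

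## 5. THE SECOND-ORDER NECESSARY CONDITION

Theorem 8 of [13] asserts that $Q\ge0$ on $X$ at a minimizer, provided the Hessian of $L$ is globally bounded. We now describe what remains if it is bounded only along the minimizer. The *index* of $Q$ is the supremum of the dimensions of subspaces of $X$ on which $Q$ is negative definite.

**Theorem 11.** *Assume (H1)–(H3), and let $\bar x$ be a minimizer along which the Hessian of $L$ in $(x,u)$ is bounded. Then*

$$\int_0^TL_2(t,y,\dot y)\,dt\ge0\qquad\text{for all }y\in X\text{ that vanish on }S. \tag{24}$$

*If $S$ has $k$ points, the index of $Q$ is at most $nk$.*

*The restriction in (24) cannot be removed. For every $n$ and either type of endpoint condition, there is a $C^\infty$ Lagrangian obeying (H1)–(H3) whose unique minimizer has one singular point, a constant Hessian of $L$ along it, and a second variation of index $n$.*

*Proof.* Inequality (24) follows from (1) by continuity, and $X_S$ has codimension at most $nk$ in $X$.

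For the free endpoint example, take $q=|v|^2-|y|^2$ on $[-1,1]$. For $n=1$, the two lowest eigenvalues of $-d^2/dt^2$ on $X$ are $\pi^2/16$ and $9\pi^2/16$, and the lowest on $X_0$ is $\pi^2/4$. So in dimension $n$ the form $Q$ has index $n$ on $X$ and is positive definite on $X_0$.

With both endpoints prescribed, take $q=|v|^2-4|y|^2$. The corresponding eigenvalues are $\pi^2/4$ and $\pi^2$ on $X$, and $\pi^2$ on $X_0$, so the same conclusion holds.

In each case, apply Theorem 7 with $\kappa_\pm=-m$. $\square$

In the second example the Jacobi equation is $\ddot y+4y=0$. The interior time $\frac\pi2-1$ is conjugate to $-1$ for this equation, although $\bar x$ is the unique global minimizer.

Theorem 7 with $q=|v|^2$ gives two further examples. If $\kappa_-(\xi)=0$ and $\kappa_+(\xi)=|\xi|^2$, we obtain a $C^\infty$ Lagrangian whose Bolza functional is not twice epi-differentiable at its minimizer, even for $n=1$. If $\kappa_-=\kappa_+$ is the indicator function of a nonempty closed cone $K$, then $\mathcal J''(y)$ equals $\int|\dot y|^2\,dt$ when $y(0)\in K$, and $+\infty$ otherwise. For nonconvex $K$, this is a nonconvex second epi-derivative in Mosco's sense.

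*Remark.* Theorem 2 holds for every singular set, but the converse is proved only in the setting of Theorem 7. We have not determined which extensions occur for larger singular sets, or for Hessians that blow up along the minimizer and admit more than one extension.
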